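# Infinite-Horizon Concave Dynamic Programming without Compactness: The Number of Limits That Any Method Needs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinite-horizon deterministic problems with $N$ real state variables, a return function with closed hypograph, and the lower limit of partial sums as the criterion. We ask how many nested limits are needed to compute the value function if each stage of the computation reads finitely many approximate values of the data. For concave problems with $N\ge3$, and with no compactness, growth, interiority, or discounting assumption, the answer lies between $N-1$ and $N+8$. The lower bound applies to every method of this kind, so no fixed number of limits suffices in all dimensions. For $N\ge7$, a lower bound of $N-5$ holds even with discounting, bounded returns, and an initial state near which the value function is finite and constant. By contrast, under a linear growth bound a penalty method with two limits computes the value function, with or without concavity.

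**Keywords:** Dynamic programming, concavity, penalty method, solvability complexity index, Baire class.

**AMS Subject Classifications:** 90C39; 90C25; 03D78; 03E15

## 1 Introduction

The value function of an infinite-horizon problem is nearly always obtained as a limit. With bounded returns and discounting, value iteration supplies that limit [2]. In other cases, convergence theorems rely on compactness, on growth conditions, or on prior knowledge of the solution [3–6]. Without such conditions value iteration may have to be continued transfinitely [5, 7], and a problem with Borel data may have a value function that is not Borel [8].

Kamihigashi and Yao [1] looked for convergence results free of technical assumptions. Their monotone convergence principle applies to every deterministic problem. However, it starts from a function already known to lie below the value function, to be mapped upward by the Bellman operator, and to satisfy a transversality-like condition. Their penalty method takes two nested limits, one in the number of iterations and one in the penalty weight. It assumes bounded returns, discounting, and nonempty compact feasible sets.

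This leaves a basic question. Is there a scheme of this kind, perhaps with a few more limits, that starts from the primitives and needs none of these assumptions?

In this paper we answer the question for concave problems with closed data, where paths are evaluated by the lower limit of partial sums. We count all limits, including those used to refine a grid, lengthen a horizon, or exhaust an unbounded set. With $N$ state variables, $N+8$ limits always suffice (Theorem 3.1). If $N\ge3$, every method needs at least $N-1$ (Theorem 3.2). Up to an additive constant, then, each state variable costs one limit. The same growth occurs at interior states of discounted problems with bounded returns (Theorem 3.3).

We also give two conditions that remove the dependence on $N$. If a concave problem allows no move to a state of value $-\infty$, six limits suffice. If feasible states and returns obey a linear growth bound, an explicit penalty method needs only two, even without concavity or discounting.

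The least number of limits is the solvability complexity index of Hansen [9]. It equals three, for example, for the spectrum of a bounded operator given by its matrix [10]. We know of no earlier classification of concave dynamic programming by this index. The transfinite results of [5, 7] concern one algorithm and count a supremum as a single step. Our upper bound uses a dimension count in the spirit of facial reduction [11]. A different hierarchy indexed by dimension, for selecting a point of a closed convex set, appears in [12]. For rational polyhedral constraints it is now known to be decidable whether some infinite feasible path exists [13, 14]. A finite-to-infinite path theorem for integer points of polyhedra, related to our Lemma 6.1, is proved in [14, Lemma 7] following Wang and Tan.

Section 2 describes the problems and the methods. Section 3 states the main results, and Section 4 comments on their assumptions. Section 5 presents the penalty method. The longer proofs are in Section 6.

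## 2 Dynamic Programming

We use the framework of [1] with state space $\mathbb R^N$. A *problem* consists of a correspondence $\Gamma$ from $\mathbb R^N$ to itself with graph $D$, a return function $u:D\to[-\infty,\infty)$, and a number $\beta>0$. The set $\Gamma(x)$ may be empty or unbounded. Let $\Pi(x_0)$ be the set of sequences $\{x_t\}_{t=1}^\infty$ with $x_{t+1}\in\Gamma(x_t)$ for all $t\ge0$. With $\sup\emptyset=-\infty$, the value function is

$$v^*(x_0)=\sup_{\{x_t\}\in\Pi(x_0)}\ \liminf_{T\uparrow\infty}\ \sum_{t=0}^{T-1}\beta^t u(x_t,x_{t+1}).\tag{1}$$

It depends on $\Gamma$ and $u$ only through the hypograph

$$M=\{(x,y,r)\in D\times\mathbb R: r\le u(x,y)\}.\tag{2}$$

The following assumption is in force throughout.

**Assumption 2.1.** $M$ is nonempty and closed.

Closedness holds, for example, if $D$ is closed and $u$ is upper semicontinuous. We call the problem *concave* if $M$ is convex. The *penalty function* is $p(q)=\operatorname{dist}(q,M)^2$ for $q\in\mathbb R^{2N+1}$.

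An *instance* is a problem together with an initial state $x_0$. A *description* of it is a sequence $a$ of rational numbers that lists, in a fixed order, approximations within $2^{-i}$, for every $i$, to $\beta$, to the coordinates of $x_0$, and to $p(q)$ for each rational point $q$.

**Definition 2.1.** A *method with $k$ limits* for a class of instances is a family of rational-valued functions $F_{n_1,\dots,n_k}$ of their descriptions, with two properties. First, each value $F_{n_1,\dots,n_k}(a)$ is determined by finitely many entries of $a$, whose number may depend on $a$. Second, for every description $a$ of every instance in the class,

$$v^*(x_0)=\lim_{n_1\uparrow\infty}\cdots\lim_{n_k\uparrow\infty}F_{n_1,\dots,n_k}(a),\tag{3}$$

where all limits exist in $[-\infty,\infty]$. The method is an *algorithm* if one Turing machine with access to $a$ computes all the values $F_{n_1,\dots,n_k}(a)$.

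Our upper bounds are for algorithms, and our lower bounds are for all methods.

A function with values in $[-\infty,\infty]$ is of *Baire class* $0$ if it is continuous, and of class $k$ if it is a pointwise limit of functions of class $k-1$. Let $\mathcal C=\{0,1\}^{\mathbb N}$. We write $\mathbf\Sigma^0_m$ and $\mathbf\Pi^0_m$ for the Borel classes, so that $\mathbf\Sigma^0_2=F_\sigma$ and $\mathbf\Pi^0_2=G_\delta$. For each $m$, some subset of $\mathcal C$ belongs to $\mathbf\Pi^0_m\setminus\mathbf\Sigma^0_m$ [15, Theorem 22.4].

**Lemma 2.1.** *Consider instances indexed by $\alpha\in\mathcal C$, with a common $\beta$, such that $x_0$ and each $p(q)$ are continuous in $\alpha$. If they admit a method with $k$ limits, then $\alpha\mapsto v^*(x_0)$ is of Baire class $k$. In particular, $\{\alpha:v^*(x_0)>c\}\in\mathbf\Sigma^0_{k+1}$ for every $c\in\mathbb R$.*

*Proof.* A continuous function on $\mathcal C$ is a uniform limit of locally constant rational-valued functions. Hence we can choose descriptions $a(\alpha)$ in which every entry is locally constant in $\alpha$. Each $F_{n_1,\dots,n_k}(a(\alpha))$ is then continuous, and (3) gives the first claim. The second follows from [15, Theorem 24.3]. □

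## 3 One Limit per State Variable

Our first result needs nothing beyond Assumption 2.1 and concavity.

**Theorem 3.1.** *For each $N$, there is an algorithm with $N+8$ limits for the class of all concave problems with $N$ state variables and all initial states.*

*Proof.* See Subsection 6.2. □

A concave function on $\mathbb R^2$ need not be Borel, so the following consequence is not automatic.

**Corollary 3.1.** *The value function of a concave problem is Borel measurable.*

*Proof.* Fix approximations to $\beta$ and $p$, and describe $x_0$ by its dyadic truncations. Each $F_{n_1,\dots,n_k}$ is then a Borel function of $x_0$. □

Theorem 3.1 is optimal up to the additive constant, even when the problem is fixed in advance.

**Theorem 3.2.** *Let $N\ge3$ and $\beta>0$. There is a concave problem with $N$ state variables and $u\equiv0$ whose value function is not of Baire class $N-2$. Every method for this one problem and all initial states has at least $N-1$ limits, and at least $N$ if $N$ is odd.*

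*Proof.* See Subsection 6.4. □

In this problem the difficulty is to decide which boundary states have a feasible path. When the problem itself is the input, the difficulty also arises where the value function is as regular as possible.

**Theorem 3.3.** *Let $N\ge7$ and $\beta\in(0,1)$. There is a family of concave problems with $N$ state variables such that, in each of them, $u$ is linear, $0\le u\le1$ on $D$, and $v^*$ is identically $0$ or identically $1$ on the half-space where the first coordinate is positive. Every method for this family at $x_0=(1,0,\dots,0)$ has at least $N-5$ limits.*

*Proof.* See Subsection 6.5. □

Solving finite-horizon problems exactly does not change the picture. A finite-horizon value function with upper semicontinuous data is an increasing limit of upper semicontinuous functions, as one sees by confining the path to large balls. It is therefore of Baire class $2$. Hence, for $N\ge4$, the value function in Theorem 3.2 is not an $(N-4)$-fold iterated limit of such functions, however the horizons, penalties, and terminal rewards are chosen.

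Similarly, in that problem no upper semicontinuous initial function satisfies the hypotheses of [1, Theorem 3.1]. Otherwise $v^*$ would be a supremum of countably many upper semicontinuous functions. The set $\{v^*>-1\}$ would then be $F_\sigma$, and the proof of Theorem 3.2 shows that it is not.

## 4 Comments on Concavity and on Emptiness of $\Gamma(x)$

Without concavity no finite number of limits suffices, even for $N=1$. This is a form of the classical example of ill-founded trees. For $\alpha\in\mathcal C$, put

$$\theta(\alpha)=\sum_{n\ge1}2\alpha_n3^{-n}.\tag{4}$$

List the finite sequences of positive integers as $w_1,w_2,\dots$, with $w_1$ empty. Let $u\equiv0$. Let $D$ consist of the pairs $(2i+\theta(\alpha),2j+\theta(\alpha))$ such that $\alpha_j=1$ and $w_j$ extends $w_i$ by one term. This set is closed. We have $v^*(2+\theta(\alpha))=0$ exactly when $\{w_j:\alpha_j=1\}$ contains all nonempty initial segments of some infinite sequence. The set of such $\alpha$ is not Borel [15, Theorem 27.1], so Lemma 2.1 rules out every method.

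The problem in Theorem 3.2 has states with $\Gamma(x)=\emptyset$. One more state variable $\ell$ removes them. Allow a move from $(x,\ell)$ to $(y,\ell')$, with return $-\ell'$, whenever

$$\ell'\ge|\ell|/\beta+\operatorname{dist}((x,y),D).$$

The new problem is concave, and all its feasible sets are nonempty. After any move outside $D$, the numbers $\beta^t\ell_t$ stay above a positive constant. Hence the new value at $(x,0)$ is the old value at $x$.

The growth in $N$ does require moves to states of value $-\infty$.

**Proposition 4.1.** *For each $N$, there is an algorithm with six limits for the class of concave problems in which $v^*(y)>-\infty$ for all $(x,y,r)\in M$, and all initial states.*

*Proof.* See Subsection 6.3. □

We do not determine the additive constant in Section 3. Our hard problems are not semialgebraic, and we do not know whether semialgebraic ones need a growing number of limits. The upper bounds are proved only for the lower limit in (1). The lower bounds in Section 3 hold for the upper limit too, since the partial sums in those problems converge.

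## 5 A Penalty Method

In this section we replace concavity with a growth bound. Returns may be unbounded in both directions, and $\beta>0$ is arbitrary.

**Assumption 5.1.** There is $c>0$ such that $|y|\le c(1+|x|)$ and $r\le c(1+|x|)$ for all $(x,y,r)\in M$.

A concave problem satisfies this assumption if every $\Gamma(x)$ is bounded. Indeed, $u$ has an affine majorant, and the closure of $\{u>-\infty\}$ has no recession direction $(0,y)$ with $y\ne0$ [16, Corollary 8.3.1].

For integers $m\ge n\ge1$, define

$$v_{n,m}(x_0)=\max\left\{\min_{n\le T\le m}\sum_{t=0}^{T-1}\beta^tr_t-m\sum_{t=0}^{m-1}p(x_t,x_{t+1},r_t)\right\},\tag{5}$$

where the maximum is over $|x_{t+1}|\le n^{t+1}$ and $|r_t|\le n^{t+1}$ for $0\le t<m$. The scheme uses neither an initial function nor the constant $c$. The idea of a decreasing stage followed by an increasing one appears in van der Wal's theorem (see [5, Section 3]) and in finite total-payoff games [17].

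**Proposition 5.1.** (i) *Under Assumption 5.1, $v^*=\lim_{n}\lim_{m}v_{n,m}$ pointwise. The inner limit is decreasing and the outer limit is increasing. This gives an algorithm with two limits.* (ii) *If $N\ge4$, there is no method with one limit for the concave problems satisfying Assumption 5.1.*

*Proof.* Let $\Omega_n$ be the compact product space of sequences $\{(x_{t+1},r_t)\}_{t\ge0}$ that obey the bounds in (5) for all $t$. The objective in (5) is continuous on $\Omega_n$ and decreases with $m$. Its limit is $\inf_{T\ge n}\sum_{t<T}\beta^tr_t$ if every $(x_t,x_{t+1},r_t)$ lies in $M$, and $-\infty$ otherwise. By compactness, $v_{n,m}(x_0)$ decreases to the maximum of this limit over $\Omega_n$. That maximum increases with $n$ and is at most $v^*(x_0)$.

Now take a feasible path whose partial sums are bounded below, and put $r_t=u(x_t,x_{t+1})$. By Assumption 5.1, $|x_t|$, $r_t$, and the partial sums have exponential upper bounds. Since $\beta^tr_t$ is a difference of consecutive partial sums, so does $|r_t|$. Thus the sequence lies in $\Omega_n$ for all large $n$, and the double limit is $v^*(x_0)$.

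Since $\sqrt p$ is $1$-Lipschitz, a grid search computes (5) within $1/m$ from a description. This proves (i). For (ii), see Subsection 6.6. □

## 6 Proofs

### 6.1 Preliminary Results

We write ri, cl, and aff for relative interior, closure, and affine hull, and we set $\dim\emptyset=-1$. We use the following facts about a finite-dimensional convex set $C$ [16, Section 6].

- **(R1)** If $x\in\operatorname{ri}C$ and $y\in\operatorname{cl}C$, then the segment $[x,y)$ lies in $\operatorname{ri}C$.
- **(R2)** An affine map sends $\operatorname{ri}C$ onto the relative interior of the image of $C$.
- **(R3)** If an affine set $H$ meets $\operatorname{ri}C$, then $\operatorname{ri}(H\cap\operatorname{cl}C)=H\cap\operatorname{ri}C$.
- **(R4)** If a convex set $C'\subset\operatorname{cl}C$ meets $\operatorname{ri}C$, then $\operatorname{ri}C'\subset\operatorname{ri}C$.

In the first lemma a bound on the dimension takes the place of compactness.

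**Lemma 6.1.** *Let $E_0,E_1,\dots$ be affine spaces of dimension at most $n$, and let $R_t\subset E_t\times E_{t+1}$ be convex. For $s<t$, let $R_{s,t}\subset E_s\times E_t$ be the composition of $R_s,\dots,R_{t-1}$, and let $K_s^t$ be its projection on $E_s$. Put $K_s=\bigcap_{t>s}K_s^t$. Suppose that*

$$R_{s,t}\cap(E_s\times\operatorname{int}K_t)\neq\emptyset\quad\text{for all }s<t.\tag{6}$$

*Then for all large $s$ and every $x\in\operatorname{int}K_s$, there is $y\in\operatorname{int}K_{s+1}$ with $(x,y)\in R_s$.*

*Proof.* Call an affine function on $E_t$ *valid* if it is nonpositive on $K_t^\tau$ for some $\tau>t$. Valid functions form a convex cone. For affine $f$ on $E_s$ and $g$ on $E_t$, write $f\preceq g$ if $f(x)\le g(y)$ for all $(x,y)\in R_{s,t}$. This relation is transitive and is preserved by nonnegative linear combinations. Let $V_{s,t}$ be the convex cone of valid $g$ on $E_t$ such that $f\preceq g$ for some affine $f$ on $E_s$. We need four observations.

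(a) *If $f\preceq g$ and $g$ is valid, then $f\le0$ on $K_s$.* Indeed, for every $\tau>t$, each point of $K_s$ is related by $R_{s,t}$ to a point of $K_t^\tau$.

(b) *Let $g$ be affine on $E_t$, and put $\psi(x)=\inf\{g(y):(x,y)\in R_{s,t}\}$. If $\psi(x)>-\infty$ at some $x\in\operatorname{int}K_s$, then there is $f\preceq g$ with $f(x)=\psi(x)$.* Indeed, $\psi$ is convex, is finite at $x$, and is less than $+\infty$ near $x$. It therefore has a supporting affine function at $x$ [16, Theorems 7.2 and 23.4].

(c) *If $s<t<T$, then $V_{s,T}\subset V_{t,T}$.* By (6), choose $(x,y)\in R_{s,t}$ with $y\in\operatorname{int}K_t$. Every $g\in V_{s,T}$ is bounded below on $\{z:(y,z)\in R_{t,T}\}$, so (b) applies.

(d) *Let $1\le t<T$, and let $f$ be affine and nonpositive on $K_t$. Then $f\preceq g$ for some $g\in\operatorname{cl}V_{t,T}$.*

To prove (d), first suppose that $f$ is valid, say $f\le0$ on $K_t^\tau$ with $\tau>T$. The sets

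$$\{(y,\rho):\rho<f(x)\text{ for some }x\text{ with }(x,y)\in R_{t,T}\}\quad\text{and}\quad K_T^\tau\times[0,\infty)$$

are nonempty, convex, and disjoint. Hence some nonconstant affine function $\lambda\rho-g(y)$ is nonpositive on the first and nonnegative on the second. Clearly $\lambda\ge0$ and $g\le0$ on $K_T^\tau$. If $\lambda=0$, then (6) makes $g$ vanish at an interior point of $K_T$. This forces $g\equiv0$, which is impossible. So we may take $\lambda=1$, and then $f\preceq g$ and $g\in V_{t,T}$.

Next, every $f$ as in (d) is a limit of valid functions. If not, some linear functional $\ell$ is nonpositive on valid functions and has $\ell(f)>0$. Since $-1$ is valid, $\ell(1)\ge0$. Fix $\hat x\in\operatorname{int}K_t$. After adding a small positive multiple of evaluation at $\hat x$ and rescaling, we have $\ell(1)=1$. Thus $\ell$ is evaluation at some $x\in E_t$. By separation, $x\in\operatorname{cl}K_t^\tau$ for every $\tau$. By (R1), $[\hat x,x)\subset K_t$. Hence $f(x)\le0$, a contradiction.

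Finally, take valid $f_i\to f$ and $g_i\in V_{t,T}$ with $f_i\preceq g_i$. Choose $(x,y)\in R_{t,T}$ with $y\in\operatorname{int}K_T$. All $g_i$ are nonpositive on a fixed ball around $y$, and $g_i(y)\ge f_i(x)$. So the $g_i$ are bounded, and any limit point proves (d).

Now put $m(s)=\limsup_{T\uparrow\infty}\dim V_{s,T}$. This integer is at most $n+1$ and is nondecreasing in $s$ by (c). Hence $m(s)=m(s+1)$ for all large $s$. Fix such an $s$ and let $t=s+1$. Choose $T>t$ such that $\dim V_{s,T}=m(s)$ and $\dim V_{t,T}\le m(t)$. By (c), the two cones have the same span. Choose $\hat g\in\operatorname{ri}V_{s,T}\subset\operatorname{ri}V_{t,T}$, and choose $\hat h$ on $E_s$ with $\hat h\preceq\hat g$.

Suppose that $x\in\operatorname{int}K_s$ has no successor in $\operatorname{int}K_t$. By separation, some affine $f$ is negative on $\operatorname{int}K_t$ and nonnegative at all successors of $x$. By (b) and (d), there are $h$ on $E_s$ and $g\in\operatorname{cl}V_{t,T}$ with $h\preceq f\preceq g$ and $h(x)\ge0$.

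For $\epsilon>0$, (R1) gives $g+\epsilon\hat g\in V_{t,T}$, so this function is valid. By (a), $h+\epsilon\hat h\le0$ on $K_s$. Hence $h\le0$ on $K_s$. Since $x$ is an interior point and $h(x)\ge0$, we get $h\equiv0$. Then $f(y)\ge0$ for all $(x',y)\in R_s$, which contradicts (6). □

A *system* is a sequence $G=\{G_t\}_{t\ge0}$ of closed convex subsets of $\mathbb R^n\times\mathbb R^n$. A *path* is a finite or infinite sequence $y_0,y_1,\dots$ with $(y_t,y_{t+1})\in G_t$. The system is *feasible* if it has an infinite path. A system $G'$ is a *subsystem* of $G$ if $G'_t\subset G_t$ for all $t$.

Let $Y^\tau$ be the convex set of paths $(y_0,\dots,y_\tau)$. For $t<\tau$, let $S_t^\tau$ be its projection on $y_t$. These sets decrease with $\tau$. Define

$$\hat S_t=\bigcap_{\tau>t}\operatorname{cl}S_t^\tau,\qquad H_t=\operatorname{aff}\hat S_t,\qquad\delta_t=\min_{\tau>t}\dim S_t^\tau.\tag{7}$$

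Every infinite path has $y_t\in\hat S_t$, and $\dim\hat S_t\le\delta_t$. The *width* of $G$ is $\liminf_t\delta_t$. We call $G$ *regular* if $\dim\hat S_t=\delta_t\ge0$ for infinitely many $t$.

**Lemma 6.2.** *Let $I$ be an infinite set of times. Suppose that for each $t\in I$, the set $\hat S_t$ meets $\operatorname{ri}S_t^\tau$ for all large $\tau$. Then for all large $t\in I$, every point of $\operatorname{ri}\hat S_t$ is the state at time $t$ of an infinite path. In particular, every regular system is feasible.*

*Proof.* Let $t\in I$. By (R4), $\operatorname{ri}\hat S_t\subset\operatorname{ri}S_t^\tau$ for large $\tau$. Hence $\operatorname{ri}\hat S_t\subset S_t^\tau$ for all $\tau>t$. Put

$$L_t^\tau=\{(y_0,\dots,y_\tau)\in\operatorname{aff}Y^\tau:y_t\in H_t\}.$$

For large $\tau$, this affine set has codimension $c_t=\delta_t-\dim H_t$ in $\operatorname{aff}Y^\tau$.

Let $s<t$ belong to $I$, and let $\tau$ be large. By (R2), some path in $\operatorname{ri}Y^\tau$ has $y_t\in\operatorname{ri}\hat S_t$. All nearby points of $L_t^\tau$ are also paths with $y_t\in\operatorname{ri}\hat S_t$. Such a $y_t$ has continuations of every finite length, so these paths have $y_s\in\hat S_s$. It follows that $L_t^\tau\subset L_s^\tau$ and $c_s\le c_t$.

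Since $c_t\le n$, we may discard finitely many times and assume that $c_t$ is constant on $I=\{t_0<t_1<\cdots\}$. Then for each $j$,

$$L_{t_0}^\tau=\cdots=L_{t_j}^\tau\quad\text{for all large }\tau.\tag{8}$$

Let $E_i=H_{t_i}$. Let $R_i$ consist of the pairs in $E_i\times E_{i+1}$ that can be joined by steps of $G$ from time $t_i$ to time $t_{i+1}$. Take $y\in\operatorname{ri}\hat S_{t_i}$ and $j>i$. By (8), any sufficiently long path with $y_{t_i}=y$ visits $E_0,\dots,E_j$ at times $t_0,\dots,t_j$. Hence $\operatorname{ri}\hat S_{t_i}\subset\operatorname{int}K_i$, and (6) holds. For large $i$, repeated use of Lemma 6.1 continues $y$ forever. Since $y$ is also reachable from time $0$, the first claim follows.

If $\dim\hat S_t=\delta_t\ge0$, then for large $\tau$ the set $\hat S_t$ has the same dimension as $S_t^\tau$ and lies in its closure. It therefore meets $\operatorname{ri}S_t^\tau$. This proves the second claim. □

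### 6.2 Proof of Theorem 3.1

Let $a$ be a description, and let $a^{(k)}$ be its $k$th Turing jump. A statement is $\Sigma_m$ if it consists of $m$ alternating blocks of integer quantifiers, starting with $\exists$, followed by a predicate computable from $a$. Its negation is $\Pi_m$. We use Post's theorem [18, Chapter IV]: for $j\ge1$, a statement is $\Sigma_{k+j}$ if and only if it is $\Sigma_j$ relative to $a^{(k)}$. In particular, $a^{(k)}$ decides $\Sigma_k$ statements and enumerates the solutions of $\Sigma_{k+1}$ statements. These translations are uniform in $a$.

**Lemma 6.3.** *Suppose that one $\Sigma_m$ formula expresses "$v^*(x_0)>q$" for all rational $q$ and all descriptions of instances in a class. Then the class has an algorithm with $m$ limits.*

*Proof.* Code each block of quantifiers by one variable, and call the variables $i_1,\dots,i_m$. Let $F_{n_1,\dots,n_m}$ be the largest $q$, among the first $n_1$ rationals, for which the formula holds with the quantifiers restricted to $i_j\le n_j$. If there is none, let it be $-n_1$.

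Sending $n_m,\dots,n_2$ to infinity in this order removes these restrictions one at a time. Each sequence is eventually constant, because the outer variables have finitely many values. The last limit is $\sup\{q:v^*(x_0)>q\}=v^*(x_0)$. □

A *box* is a product of bounded intervals with rational endpoints. A closed set is *$k$-closed* if its complement is a union of open boxes enumerated by a program with oracle $a^{(k)}$. The program is an *index* of the set. Given an index of a $k$-closed set $C$, we have two estimates.

- **(E1)** For a closed box $B$, the statement "$C$ meets $B$" is $\Pi_{k+1}$. This follows from compactness of $B$.
- **(E2)** If $S$ is $C$ or a coordinate projection of $C$, then "$S$ meets the open box $U$" and "$\dim S\ge j$" are $\Sigma_{k+2}$.

The first part of (E2) follows from (E1). For the second, note that $\dim S\ge j$ exactly when $S$ meets $j+1$ open boxes such that any points chosen one from each are affinely independent. This property of the boxes is decidable by Tarski's theorem.

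A system has *level $k$* if each $G_t$ is $k$-closed and $a^{(k+2)}$ computes a sequence of indices. It then has every higher level as well.

For a system of level $k$, (E2) shows that $a^{(k+2)}$ computes $\dim S_t^\tau$ and decides which open boxes meet $S_t^\tau$. Hence $\hat S_t$ is $(k+2)$-closed, uniformly in $t$, and "$\dim\hat S_t\ge j$" is $\Sigma_{k+4}$. Regularity says that for every $s$ there are $\tau>t\ge s$ with $\dim\hat S_t\ge\dim S_t^\tau\ge0$. This gives a third estimate.

- **(E3)** Regularity of a system of level $k$ is a $\Pi_{k+5}$ statement.

The next lemma saves one jump when only one dimension is lost.

**Lemma 6.4.** *Let $G$ have level $k$, and let $S=S_t^\tau$ have dimension $d\ge1$. Let $H$ be a hyperplane of $\operatorname{aff}S$ that misses $\operatorname{ri}S$ and satisfies $\dim(S\cap H)=d-1$. Then $H$ is spanned by $d$ points computable from $a^{(k+1)}$.*

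*Proof.* Intersect $Y^\tau$ with a closed box, and let $C\subset S$ be the projection of the intersection. If the box is large, then $\dim C=d$ and $\dim(C\cap H)=d-1$. By (E1), $a^{(k+1)}$ decides which closed boxes meet $C$. It therefore computes rational polytopes within any prescribed Hausdorff distance $\epsilon$ of $C$.

Let $z$ and $z'$ be the nearest points to a rational point $q$ in $C$ and in such a polytope. Adding the two projection inequalities gives $|z-z'|^2\le\epsilon(|q-z|+|q-z'|)$. Hence $z$ is computable from $a^{(k+1)}$.

Let $\nu$ be the outer normal to $C$ along $H$ within $\operatorname{aff}S$. Let $E^\perp$ be the space of directions orthogonal to $\operatorname{aff}S$. On the nonempty open set

$$\operatorname{ri}(C\cap H)+(0,\infty)\nu+E^\perp,$$

the nearest point in $C$ is the orthogonal projection on $H$. Choose $d$ rational points in this set whose projections are affinely independent. □

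**Lemma 6.5.** *Let $G$ be a feasible system of level $k$ and width $d$ that is not regular. Then $d\ge1$, and $G$ has a feasible subsystem with one of the following properties:*

(i) *it has level $k+2$ and width at most $d-2$;*

(ii) *it has level $k+1$ and width at most $d-1$;*

(iii) *it has level $k+2$ and is regular.*

*Proof.* Choose $t^*$ such that $\delta_t\ge d$ and $0\le\dim\hat S_t<\delta_t$ for all $t\ge t^*$. This shows that $d\ge1$. Define

$$G'_t=\{(y,y')\in G_t:y\in\hat S_t\}.$$

The system $G'$ has level $k+2$ and the same infinite paths as $G$. We mark its sets with primes. If its width is at most $d-2$, then (i) holds.

Otherwise, enlarge $t^*$ so that $\delta'_t\ge d-1$ for $t\ge t^*$. The set $I=\{t\ge t^*:\delta_t=d\}$ is infinite. Since $S_t'^{\,\tau}\subset S_t^\tau\cap\hat S_t$, we have

$$\dim\hat S_t=\dim(S_t^\tau\cap H_t)=d-1\quad\text{for all }t\in I,\ \tau>t.\tag{9}$$

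*Case 1: for infinitely many $t\in I$, there is $\tau$ such that $\dim S_t^\tau=d$ and $H_t$ misses $\operatorname{ri}S_t^\tau$.* Consider the following conditions on a time $t\ge t^*$ and a program $c$:

- $\dim S_t^\tau=d$ for some $\tau$;
- with oracle $a^{(k+1)}$, the program $c$ computes $d$ affinely independent points;
- their affine hull $H$ satisfies $\dim(\hat S_t\cap H)\ge d-1$.

The first condition is $\Sigma_{k+3}$. The second is $\Pi_{k+3}$, and it provides an index of $H$ as a $(k+1)$-closed set. The third is then $\Sigma_{k+4}$ by (E2). Thus $a^{(k+3)}$ enumerates the pairs $(t,c)$ satisfying all three; the integers $d$ and $t^*$ are written into the enumerating program.

For every such pair, $t\in I$, and $H=H_t$ by (9). By (9) and Lemma 6.4, infinitely many times $t$ occur. Hence $a^{(k+3)}$ computes a sequence of such pairs with strictly increasing times. At these times, add the constraint $y\in H_t$ to $G_t$. No infinite path is lost, and the resulting system satisfies (ii).

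*Case 2: Case 1 fails.* Then for all large $t\in I$, the set $H_t$ meets $\operatorname{ri}S_t^\tau$ for all large $\tau$. By (R3),

$$\operatorname{ri}\hat S_t\subset\operatorname{ri}(H_t\cap\operatorname{cl}S_t^\tau)\subset\operatorname{ri}S_t^\tau.$$

By Lemma 6.2, for large $t\in I$ every point of $\operatorname{ri}\hat S_t$ lies on an infinite path of $G$, and hence of $G'$. Therefore $\dim\hat S'_t\ge d-1\ge\delta'_t$. So $G'$ is regular, and (iii) holds. □

To complete the proof of Theorem 3.1, fix a concave instance. For a rational $q$ and an integer $T\ge0$, define a system $G(q,T)$ in $\mathbb R^{N+1}$ as follows. The pair $((x,z),(x',z'))$ belongs to $G_t(q,T)$ if

$$(x,x',\beta^{-t}(z'-z))\in M,\qquad z'\ge q\ \text{ when }t\ge T,\qquad(x,z)=(x_0,0)\ \text{ when }t=0.\tag{10}$$

Since $M=\{p=0\}$ and $\sqrt p$ is $1$-Lipschitz, this system has level $0$, uniformly in $q$ and $T$. Along a path, $z_t$ is at most the sum of the first $t$ discounted returns, and equality is allowed. Hence

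$$v^*(x_0)>q_0\iff G(q,T)\text{ is feasible for some rational }q>q_0\text{ and some }T.\tag{11}$$

Suppose that $G(q,T)$ is feasible, and apply Lemma 6.5 until a regular system appears. Initially, level plus width is at most $N+1$. Steps (i) and (ii) preserve this bound and lower the width, and step (iii) ends the process. Each system to which the lemma is applied has width at least $1$, and so level at most $N$. The final system therefore has level $k=N+2$. Conversely, a system with a regular subsystem is feasible by Lemma 6.2.

Thus $v^*(x_0)>q_0$ if and only if there are $q>q_0$, $T$, and a program $c$ such that:

1. with oracle $a^{(k+2)}$, the program $c$ halts on every input $t$, producing an index of a $k$-closed set $C_t$;
2. each set $G_t(q,T)\cap C_t$ is convex;
3. these sets form a regular system.

Condition 1 is $\Pi_{k+4}$. A closed set is convex if and only if it meets $(B+B')/2$ whenever it meets the closed boxes $B$ and $B'$. So, given condition 1, condition 2 is $\Pi_{k+3}$ by (E1), and condition 3 is $\Pi_{k+5}$ by (E3). The whole statement is $\Sigma_{k+6}=\Sigma_{N+8}$, and the formula does not depend on the instance. Lemma 6.3 completes the proof.

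### 6.3 Proof of Proposition 4.1

Let $q<v^*(x_0)$ be rational. There are $T$ and $\epsilon>0$ such that $G(q,T)$ has an infinite path $\pi$ with $z_t\ge q+\epsilon$ for all $t>T$.

Let $1\le t<\tau$ and $(x,z)\in S_t^\tau$. By hypothesis, $v^*(x)>-\infty$. Hence there is an infinite sequence $\tilde\pi$, passing through $(x,z)$ at time $t$, that satisfies the first and third conditions in (10) and has its last coordinate bounded below. For small $\lambda>0$, the sequence $(1-\lambda)\pi+\lambda\tilde\pi$ is an infinite path. Therefore $(x,z)\in H_t$.

This shows that $G(q,T)$ is regular. So (11) remains true with "regular" in place of "feasible." By (E3) the resulting formula is $\Sigma_6$, and Lemma 6.3 applies.

### 6.4 Proof of Theorem 3.2

With $\theta$ as in (4), put $e(\alpha)=(\theta(\alpha),\theta(\alpha)^2)$. Let $Q$ be the convex hull of $e(\mathcal C)$. It is compact and contains $0$. The tangent to the parabola at $e(\alpha)$ meets $Q$ only at that point. So if $e(\alpha)$ is a finite or countable convex combination of points of $Q$, then all points with positive weight equal $e(\alpha)$. We call this property *extremality*.

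For a finite binary string $\sigma$, let $[\sigma]\subset\mathcal C$ be the set of its extensions, and let $Q_\sigma$ be the convex hull of $e([\sigma])$. As $\sigma$ runs through the prefixes of $\alpha$, the compact sets $Q_\sigma$ shrink to $\{e(\alpha)\}$. We call a set *upward closed* if its points stay in it when the last coordinate is increased.

**Lemma 6.6.** *Let $Y\subset\mathbb R^m$ be compact, and let $L\subset\mathcal C\times Y\times\mathbb R_+$ be closed and upward closed. Let $\tilde L$ be the convex hull of $\{(e(\alpha),y,s):(\alpha,y,s)\in L\}$. Then $\tilde L$ is closed and upward closed. Its section at $e(\alpha)$ is the convex hull of the section of $L$ at $\alpha$.*

*Proof.* Upward closedness is clear, and the last claim follows from extremality. Take a convergent sequence in $\tilde L$. By Carathéodory's theorem, its terms are convex combinations of a fixed number of points. Pass to a subsequence along which all weights and all coordinates $\alpha$ and $y$ converge.

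A point whose weight has a positive limit has bounded $s$, so we may assume that it converges in $L$. In the limit, the remaining points contribute only a nonnegative amount to the last coordinate. Hence the limit lies in $\tilde L$. □

The next lemma encodes two quantifiers in each pair of coordinates.

**Lemma 6.7.** *Let $k\ge0$, and let $A\subset\mathcal C$ belong to $\mathbf\Pi^0_{2k+3}$. There are closed, convex, upward closed sets $W_t\subset Q^{k+1}\times\mathbb R_+$, $t\ge1$, whose projections $P_t\subset Q^{k+1}$ have the following properties.*

(i) *If $\alpha\in A$, then some $\xi=(\xi_0,\dots,\xi_k)\in\bigcap_tP_t$ has $\xi_0=e(\alpha)$.*

(ii) *Let $\xi\in Q^{k+1}$ have $\xi_0=e(\alpha)$. Suppose that for each $n$, $\xi$ is a countable convex combination $\sum_t\omega_t\xi^t$ with $\sum_{t<n}\omega_t<1/n$ and with $\xi^t\in P_t$ whenever $\omega_t>0$. Then $\alpha\in A$.*

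*Proof.* Let $m$ be odd. A set in $\mathbf\Pi^0_{m+2}$ is obtained from countably many $F_\sigma$ sets by $m$ alternating countable intersections and unions. Let $J:\mathcal C\to\mathcal C$ list the indicator functions of these $F_\sigma$ sets. The original set is then the inverse image under $J$ of a set in $\mathbf\Pi^0_m$.

Applying this $k$ times, we obtain maps $J_1,\dots,J_k$ and a set $A'\in\mathbf\Pi^0_3$ such that

$$\alpha\in A\iff\alpha^k\in A',\qquad\text{where }\alpha^0=\alpha,\quad\alpha^j=J_j(\alpha^{j-1}).\tag{12}$$

Each $J_j^{-1}([\sigma])$ is the intersection of an $F_\sigma$ set and a $G_\delta$ set, so it is a countable union of $G_\delta$ sets. The complement of $A'$ is such a union too. Fix these decompositions.

A *test* is a triple $(j,O,C)$ of one of two kinds:

- $1\le j\le k$, the set $O$ occurs in the decomposition of $J_j^{-1}([\sigma])$, and $C=Q_\sigma$;
- $j=k+1$, the set $O$ occurs in the decomposition of $\mathcal C\setminus A'$, and $C=\emptyset$.

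List the tests as $(j_i,O_i,C_i)$, $i\ge1$. Write $\mathcal C\setminus O_i=\bigcup_{r\ge1}F_{i,r}$ with each $F_{i,r}$ closed, and put

$$L_i=(\mathcal C\times C_i\times\mathbb R_+)\cup\bigcup_{r\ge1}\big(F_{i,r}\times Q\times[r,\infty)\big).$$

The union is locally finite, so $L_i$ is closed. By Lemma 6.6, for $\gamma\in\mathcal C$ and $\eta\in Q$,

$$(e(\gamma),\eta,s)\in\tilde L_i\text{ for some }s\iff\gamma\notin O_i\text{ or }\eta\in C_i.\tag{13}$$

With the convention $\xi_{k+1}=0$, let $W_t$ be the set of $(\xi,s)\in Q^{k+1}\times\mathbb R_+$ such that $(\xi_{j_i-1},\xi_{j_i},s)\in\tilde L_i$ for all $i\le t$. Part (i) follows from (12) and (13) with $\xi_j=e(\alpha^j)$.

For (ii) we use induction on $j$. Suppose that $\xi_{j-1}=e(\alpha^{j-1})$. By extremality, $\xi^t_{j-1}=e(\alpha^{j-1})$ whenever $\omega_t>0$, in each of the given combinations. Consider a test $i$ with $j_i=j$ and $\alpha^{j-1}\in O_i$. By (13), $\xi_j^t\in C_i$ whenever $t\ge i$ and $\omega_t>0$. These terms have total weight tending to one as $n\uparrow\infty$. Hence $C_i\ne\emptyset$ and $\xi_j\in C_i$.

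If $j\le k$, this puts $\xi_j$ in $Q_\sigma$ for every prefix $\sigma$ of $\alpha^j$, so $\xi_j=e(\alpha^j)$. If $j=k+1$, it shows that no such test exists. Thus $\alpha^k\in A'$, and $\alpha\in A$ by (12). □

To prove Theorem 3.2, first let $N=2k+3$ and choose $A\in\mathbf\Pi^0_N\setminus\mathbf\Sigma^0_N$. Every $\gamma\in\mathcal C$ is either the zero sequence or has the form $0^t1\alpha$, meaning $t$ zeros, then a one, then $\alpha$. Let $L$ be the set of $(\gamma,\eta,\eta',s')\in\mathcal C\times Q^k\times Q^k\times\mathbb R_+$ such that

$$\gamma=0^t1\alpha\text{ with }t\ge1\quad\Longrightarrow\quad\eta'=\eta\ \text{ and }\ (e(\alpha),\eta,s')\in W_t.$$

The sets $[0^t1]$ accumulate only at the zero sequence, where nothing is required. So $L$ is closed. It is also upward closed, and its section at each $\gamma$ is convex.

Write a state as $(\zeta,\eta,s)\in\mathbb R^2\times\mathbb R^{2k}\times\mathbb R$. Allow a move to $(\zeta',\eta',s')$, with return $0$, exactly when

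$$\zeta'=(\zeta_1/3,\ \zeta_2/9),\qquad(\zeta,\eta,\eta',s')\in\tilde L.\tag{14}$$

By Lemma 6.6, this is a concave problem satisfying Assumption 2.1.

Start from $x(\alpha)=(e(1\alpha),0,0)$. At time $t$ we have $\zeta=e(0^t1\alpha)$. By Lemma 6.6, the first move chooses any $\eta\in Q^k$. The move at time $t\ge1$ keeps $\eta$ fixed, and it is possible exactly when $(e(\alpha),\eta)\in P_t$. By Lemma 6.7,

$$v^*(x(\alpha))=0\ \text{ if }\alpha\in A,\qquad v^*(x(\alpha))=-\infty\ \text{ otherwise}.$$

The map $x(\cdot)$ is continuous and $A\notin\mathbf\Sigma^0_N$. Hence $v^*$ is not of Baire class $N-1$, and by Lemma 2.1 every method has at least $N$ limits. For even $N$, add an idle coordinate to the problem in dimension $N-1$.

### 6.5 Proof of Theorem 3.3

Let $N=2k+7$, choose $A\in\mathbf\Pi^0_{2k+3}\setminus\mathbf\Sigma^0_{2k+3}$, and take $W_t$ from Lemma 6.7. We construct one problem for each $\alpha\in\mathcal C$. Let $\alpha|t$ be the prefix of length $t$, and put

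$$W_t(\alpha)=\{(\xi,s)\in W_t:\xi_0\in Q_{\alpha|t}\}.$$

Write $w=(\mu_0,\mu_1,\mu_2,\xi)\in\mathbb R^3\times\mathbb R^{2k+2}$. Let $Z(\alpha)$ be the set of $(w,s)$ for which there are weights $\omega_t\ge0$, $t\ge1$, and points $(\xi^t,s_t)\in W_t(\alpha)$ for the positive weights, such that

$$\mu_0=\sum\omega_t\le1,\quad\mu_1=\sum t\omega_t,\quad\mu_2\ge\sum t^2\omega_t,\quad\xi=\sum\omega_t\xi^t,\quad s\ge\sum\omega_ts_t.\tag{15}$$

This set is convex, is upward closed, and contains the origin. It is also closed. To see this, take a convergent sequence in it. By a diagonal argument, we may assume that each weight converges, and that $(\xi^t,s_t)$ converges whenever the limiting weight is positive. The bound on $\sum t^2\omega_t$ makes the tails of the series for $\mu_0$, $\mu_1$, and $\xi$ uniformly small. Fatou's lemma gives the inequalities for $\mu_2$ and $s$.

Define the invertible linear map

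$$\Lambda w=(\mu_0,\ \mu_1+\mu_0,\ \mu_2+2\mu_1+\mu_0,\ \xi).$$

Write a state as $(b,w,s)\in\mathbb R^N$. Allow a move to $(b',w',s')$, with return $(1-\beta)\mu_0'$, exactly when

$$b\ge0,\qquad b'=0,\qquad(w',s')\in Z(\alpha),\qquad|w'-\Lambda w|^2\le bs'.\tag{16}$$

These constraints define a closed convex set. If $b>0$, the first move can choose any $w'$ in the projection of $Z(\alpha)$, by taking $s'$ large. All later moves apply $\Lambda$, and the total return is $\mu_0'$. Thus on $\{b>0\}$ the value is the supremum of $\mu_0$ over those $w$ whose whole $\Lambda$-orbit stays in the projection of $Z(\alpha)$.

The point $w=0$ always qualifies. If $\alpha\in A$, so does $w=(1,1,1,\xi)$ with $\xi$ from Lemma 6.7(i), since its orbit consists of the points $(1,t,t^2,\xi)$.

Conversely, suppose that some $w$ with $\mu_0>0$ qualifies. Along its orbit, $\mu_1/\mu_0$ tends to infinity, while $\mu_2/\mu_0-(\mu_1/\mu_0)^2$ is constant. So the probability distributions $\{\omega_t/\mu_0\}$ in (15) have means tending to infinity and bounded variances. By Chebyshev's inequality, their mass on any finite set tends to zero. Since $\xi_0^t\in Q_{\alpha|t}$, it follows that $\xi_0/\mu_0=e(\alpha)$. Lemma 6.7(ii), applied to $\xi/\mu_0$, gives $\alpha\in A$.

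Hence on $\{b>0\}$ the value is $1$ if $\alpha\in A$ and $0$ otherwise.

It remains to check that the data are continuous in $\alpha$. Suppose that $\alpha|n=\tilde\alpha|n$, and take a point of norm at most $\rho$ in the hypograph for $\alpha$. In the representation (15) of $(w',s')$, delete the terms with $t>n$ and keep $\mu_2'$ and $s'$ unchanged. This gives $(\tilde w',s')\in Z(\tilde\alpha)$ with $|\tilde w'-w'|=O(\rho/n)$.

Now replace $w$ by $w+\Lambda^{-1}(\tilde w'-w')$, and lower the last coordinate of the hypograph point by $(1-\beta)(\mu_0'-\tilde\mu_0')$. The result lies in the hypograph for $\tilde\alpha$, at distance $O(\rho/n)$ from the original point. All the hypographs contain the origin, so each $p(q)$ is continuous in $\alpha$.

By Lemma 2.1, every method has at least $2k+3=N-4$ limits. An idle coordinate gives the bound $N-5$ for even $N$.

### 6.6 Proof of Proposition 5.1(ii)

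It suffices to take $N=4$, since further coordinates can be held constant. Put $\zeta(\alpha)=(1,e(\alpha),\alpha_1)$, and let $\alpha^+=(\alpha_2,\alpha_3,\dots)$. Let $D$ be the convex cone generated by the pairs $(\zeta(\alpha),\zeta(\alpha^+)/\beta)$. Let $u(x,y)$ be the last coordinate of $\beta y-x$.

The generators form a compact set with first coordinate $1$. So $D$ is closed, and Assumption 5.1 holds. By extremality, the only feasible path from $\zeta(\alpha)$ is $x_t=\beta^{-t}\zeta(\alpha_{t+1},\alpha_{t+2},\dots)$. The sum in (1) telescopes, and

$$v^*(\zeta(\alpha))=\liminf_{n\uparrow\infty}\alpha_n-\alpha_1.$$

This function of $\alpha$ is nowhere continuous, so it is not of Baire class $1$ [15, Theorem 24.14]. Lemma 2.1 completes the proof.

## References

[1] Kamihigashi, T., Yao, M.: Infinite-horizon deterministic dynamic programming in discrete time: a monotone convergence principle and a penalty method. Discussion Paper DP2016-05, RIEB, Kobe University (2016)

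[2] Stokey, N., Lucas, R.E., Jr.: Recursive Methods in Economic Dynamics. Harvard University Press, Cambridge, MA (1989)

[3] Kamihigashi, T.: Elementary results on solutions to the Bellman equation of dynamic programming: existence, uniqueness, and convergence. Economic Theory 56, 251–273 (2014)

[4] Bertsekas, D.P.: Value and policy iteration in optimal control and adaptive dynamic programming. arXiv:1507.01026 (2015)

[5] Yu, H.: On convergence of value iteration for a class of total cost Markov decision processes. SIAM Journal on Control and Optimization 53, 1982–2016 (2015)

[6] Grinold, R.C.: Convex infinite horizon programs. Mathematical Programming 25, 64–82 (1983)

[7] Maitra, A., Sudderth, W.: The optimal reward operator in negative dynamic programming. Mathematics of Operations Research 17, 921–931 (1992)

[8] Strauch, R.E.: Negative dynamic programming. Annals of Mathematical Statistics 37, 871–890 (1966)

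[9] Hansen, A.C.: On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. Journal of the American Mathematical Society 24, 81–124 (2011)

[10] Ben-Artzi, J., Colbrook, M.J., Hansen, A.C., Nevanlinna, O., Seidel, M.: Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280

[11] Borwein, J.M., Wolkowicz, H.: Facial reduction for a cone-convex programming problem. Journal of the Australian Mathematical Society, Series A 30, 369–380 (1981)

[12] Le Roux, S., Pauly, A.: Finite choice, convex choice and finding roots. Logical Methods in Computer Science 11(4) (2015)

[13] Karimov, T., Ouaknine, J., Worrell, J.: Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770 (2026)

[14] Zhao, Y., Zhao, T., Gan, T.: On the termination of linear constraint loops. arXiv:2612.20477 (2026)

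[15] Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)

[16] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[17] Brihaye, T., Geeraerts, G., Haddad, A., Monmege, B.: Pseudopolynomial iterative algorithm to solve total-payoff games and min-cost reachability games. Acta Informatica 54, 85–125 (2017)

[18] Soare, R.I.: Recursively Enumerable Sets and Degrees. Springer, Berlin (1987)
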